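# A Sharp Finite-Sample Error Exponent for DKW Lower Bounds on Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information of a memoryless channel can be bounded from below by minimizing it over tubes of radius $\epsilon$ around the empirical class-conditional distributions. With $m$ observations for each input, the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality limits the error probability to a multiple of $e^{-2m\epsilon^2}$. We show that the worst-case error probability is in fact $e^{-(4+o(1))m\epsilon^2}$ as $\epsilon\to0$ and $m\epsilon^2\to\infty$, for any fixed number of inputs and any fixed output dimension. In this limit a given radius needs half as many observations, and no fewer. For binary input and real output, we give explicit finite-sample upper and lower bounds on the error probability whose ratio tends to 2 in the same limit. The upper bounds assume nothing about the output distributions, and they cover at once every measure of information that obeys the data processing inequality.

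## 1 Introduction

An experimenter who presents one of two stimuli and records a firing rate or a spike latency often wants to certify that the response carries some amount of information. The same question arises in privacy auditing, where the two inputs are neighboring data sets. In both settings trials are expensive and the output distributions are unknown.

VanderKraats and Banerjee (2011) answered this question by surrounding each empirical distribution function with a DKW tube and computing the least mutual information (MI) compatible with the tubes. They attribute the tightness of their bound to the sharp form of the DKW inequality (Massart, 1990), and they note the absence of a comparable theory for multi-dimensional outputs.

Massart's inequality is sharp for the event that a tube contains the true distribution. A lower bound on MI needs less: the tubes need only contain some channel that is no more informative than the true one. We determine how much can be gained from this difference.

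### 1.1 Calibrating Tubes from Finite Samples

Minimizing a functional over a Kolmogorov neighborhood was studied in general by Donoho (1988). Related bounds exist for differential entropy (Learned-Miller & DeStefano, 2008) and for MI on finite alphabets (Stefani et al., 2013). For two classes, separate DKW inequalities give the guarantee $4e^{-2m\epsilon^2}$. This calibration is used for ROC curves by Hajek and Kang (2022), and in recent privacy audits (Michel et al., 2026; Dorseuil et al., 2026). Shi et al. (2026) obtain bands for trade-off functions from Vapnik-Chervonenkis (VC) classes. For such classes, too, the sharp exponent for containing the true distribution is $2m\epsilon^2$ (Talagrand, 1994).

That a neighborhood can yield a valid bound without containing the true distribution is familiar from empirical likelihood (Owen, 1988). The exponent $4m\epsilon^2$ is also familiar, from the two-sample Kolmogorov-Smirnov statistic when the two distributions are *equal* (Gnedenko & Korolyuk, 1951; Wei & Dudley, 2012). Michel and Näf (2020) adapt a two-sample null calibration to bound total variation distance. We know of no earlier finite-sample inequality that gives the tubes this exponent for arbitrary channels.

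In this article we prove two such inequalities, both for equal numbers of observations per input. Theorem 1 treats binary input and real output, with explicit constants and a nearly matching lower bound. Theorem 2 treats any number of inputs and tubes defined by any countable VC class, at the cost of a polynomial prefactor and a slightly enlarged radius. Section 4 shows that at high confidence no method can save a further constant factor of the observations on all channels.

## 2 A First Approach: Containing the True Channel

Until Section 3.4, a channel is a pair $F=(F_0,F_1)$ of arbitrary distributions on $\mathbb R$. We use the same symbol for a distribution and its distribution function. Let $I(F)$ be the MI under a uniform input. We observe $m$ values from each $F_i$, all independent, with empirical distributions $\widehat F_i$. The tubes and the resulting bound are

$$\mathcal T_\epsilon=\Big\{Q:\ \sup_t|Q_i(t)-\widehat F_i(t)|\le\epsilon\text{ for every }i\Big\},\qquad L_\epsilon=\inf_{Q\in\mathcal T_\epsilon}I(Q).$$

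VanderKraats and Banerjee impose slightly relaxed constraints at the order statistics. For continuous distributions, the value of their program lies between $L_{\epsilon+1/m}$ and $L_\epsilon$. Our upper bounds on the error probability therefore apply to their algorithm unchanged.

A channel $Q$ is a *degradation* of $F$ if a single Markov kernel carries $F_i$ to $Q_i$ for every $i$. Using outer probability where necessary, define

$$\alpha(m,\epsilon)=\sup_F P\big(L_\epsilon>I(F)\big),\qquad \beta(m,\epsilon)=\sup_F P\big(\mathcal T_\epsilon\text{ contains no degradation of }F\big).$$

The data processing inequality gives $\alpha\le\beta$. Indeed, when the tubes contain a degradation, minimizing over them gives valid lower bounds simultaneously for the MI under every input distribution, for the capacity, and for every $f$-divergence.

Throughout, we write

$$\kappa=4m\epsilon^2 .$$

### 2.1 The DKW Calibration

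The one-sided DKW inequality states that

$$P\Big(\sup_t\big(F_i(t)-\widehat F_i(t)\big)>\lambda\Big)\le e^{-2m\lambda^2}\qquad(\lambda\ge0),\tag{1}$$

and likewise with the opposite sign. Massart (1990) proved it under a mild restriction on $\lambda$, which Reeve (2024) removed. Since $F$ is a degradation of itself, it follows that $\beta\le4e^{-\kappa/2}$.

### 2.2 The Useless Channel

A limit on any improvement comes from a channel that transmits nothing. Put

$$\omega_j=\binom{2m}{m-j}\Big/\binom{2m}{m}=\prod_{l=1}^j\frac{m+1-l}{m+l},$$

with $\omega_j=0$ for $j>m$. The $l$th factor is $(1-y)/(1+y)$ for $y=(2l-1)/(2m+1)$, and $2y\le\ln\frac{1+y}{1-y}\le\frac{2y}{1-y^2}$. Hence

$$\exp\Big(-\frac{j^2}{(m+\frac12)(1-j^2/m^2)}\Big)\le\omega_j\le\exp\Big(-\frac{j^2}{m+\frac12}\Big),\tag{2}$$

where the lower bound requires $j<m$.

**Proposition 1.** *If $k=\lfloor2m\epsilon\rfloor$, then $\alpha(m,\epsilon)\ge2\omega_{k+1}-2\omega_{2k+2}$.*

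*Proof of Proposition 1.* Let $F_0=F_1$ be continuous, so that $I(F)=0$, and let $D=\sup_t|\widehat F_0(t)-\widehat F_1(t)|$. If $D>2\epsilon$, the two distributions of every channel in the tubes are at total variation distance at least $D-2\epsilon$. Pinsker's inequality then gives $L_\epsilon>0$.

The formula of Gnedenko and Korolyuk (1951) is $P(D\ge j/m)=2(\omega_j-\omega_{2j}+\omega_{3j}-\cdots)$ for integers $j\ge1$. Take $j=k+1$ and keep the first two terms. □

## 3 A Matching Bound for Every Channel

The useless channel turns out to be close to the worst case.

**Theorem 1.** *Consider binary input, real output, and $m$ observations per input. Let $1/m\le\epsilon<1/2$ and $k=\lfloor2m\epsilon\rfloor$. Then*

$$2\omega_{k+1}-2\omega_{2k+2}\ \le\ \alpha(m,\epsilon)\ \le\ \beta(m,\epsilon)\ \le\ 4\omega_{k-1}+16(1+e\kappa)e^{-2\kappa}.\tag{3}$$

*As $\epsilon\to0$ and $\kappa\to\infty$, the ratio of the right side to the left side tends to 2, and both sides are $e^{-(1+o(1))\kappa}$.*

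We first reduce the upper bound to a statement about classification rules. Rules with one threshold will account for the term $4\omega_{k-1}$, and all other rules for the remainder.

### 3.1 The Least Informative Channel in the Tubes

A *rule* is a finite union $A$ of intervals of the forms $(s,t]$, $(-\infty,t]$ and $(s,\infty)$. It predicts input 0 on $A$ and input 1 elsewhere. Let $N(A)$ be its number of thresholds, that is, of boundary points in $\mathbb R$. For a prior $a\in[0,1]$, write $b=1-a$, and let

$$R_F(a)=\inf_{B\text{ Borel}}\big[aF_0(B^c)+bF_1(B)\big]$$

be the Bayes risk. A theorem of Blackwell (1953) states that, for binary input, $Q$ is a degradation of $F$ if and only if $R_Q(a)\ge R_F(a)$ for all $a$.

**Lemma 1.** *The tubes contain a degradation of $F$ if, for every prior $a$ and every rule $A$,*

$$a\widehat F_0(A^c)+b\widehat F_1(A)+\epsilon N(A)\ \ge\ R_F(a).\tag{4}$$

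The channel built in the proof is a taut string (Davies & Kovac, 2001), and is a least favorable pair in the sense of Huber and Strassen (1973).

*Proof of Lemma 1.* Let $z_1<\dots<z_J$ be the distinct observed values. Put $p_{il}=\widehat F_i(\{z_l\})$ and $\mu_l=p_{0l}+p_{1l}>0$. For $\theta_1,\dots,\theta_{J-1}\in[-\epsilon,\epsilon]$ and $\theta_0=\theta_J=0$, define signed measures of total mass one by

$$Q_0(\{z_l\})=p_{0l}-\theta_l+\theta_{l-1}=:\pi_l\mu_l,\qquad Q_1(\{z_l\})=(1-\pi_l)\mu_l .$$

Choose $\theta$ to minimize $\sum_l\mu_l\pi_l^2$. The derivative in $\theta_l$ is $2(\pi_{l+1}-\pi_l)$. Thus $\theta_l=\epsilon$ if $\pi_l>\pi_{l+1}$, and $\theta_l=-\epsilon$ if $\pi_l<\pi_{l+1}$.

Identify the index $l$ with the cell $(z_{l-1},z_l]$, extending the first and last cells to infinity. For a rule $A$ of the form $\{\pi>c\}$ or $\{\pi\ge c\}$, summing over its runs of consecutive cells gives

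$$Q_0(A^c)=\widehat F_0(A^c)+\epsilon N(A),\qquad Q_1(A)=\widehat F_1(A)+\epsilon N(A).\tag{5}$$

Both quantities are nonnegative. The choices $A=\{\pi>1\}$ and $A=\{\pi\ge0\}$ therefore show that $0\le\pi_l\le1$ for all $l$. So $Q$ is a channel, and it lies in $\mathcal T_\epsilon$ because $|\theta_l|\le\epsilon$.

A Bayes rule for $Q$ is $A=\{\pi>b\}$. By (5), its risk equals the left side of (4). Hence $R_Q\ge R_F$, and Blackwell's theorem applies. □

### 3.2 Rules with One Threshold

The next argument uses a supermartingale made from factorial moments. Its first-order version is the one used for false discovery rate control by Barber and Candès (2015). At order $j$, its initial value is exactly $\omega_j$.

**Lemma 2.** *Under the assumptions of Theorem 1, the probability that (4) fails for some prior and some rule with $N(A)=1$ is at most $4\omega_{k-1}$.*

*Proof of Lemma 2.* For a half-line $A$, put

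$$u=F_0(A),\qquad v=F_1(A),\qquad x=\widehat F_0(A)-\epsilon,\qquad y=\widehat F_1(A)+\epsilon .$$

*Eliminating the prior.* The left side of (4) is $a(1-x)+by$. The rules $\emptyset$, $\mathbb R$ and $A$ show that $R_F(a)\le\min\{a,\ b,\ a(1-u)+bv\}$. A failure of (4) therefore implies

$$ax>by,\qquad b(1-y)>a(1-x),\qquad a(x-u)>b(y-v).$$

Since $y>0$ and $x<1$, the first two inequalities give $a,b>0$ and $0<y<x<1$.

If $u\ge x$, then $v-y>\frac ab(u-x)\ge\frac yx(u-x)$. In this case

$$x>y\qquad\text{and}\qquad xv>yu.\tag{6}$$

If $u<x$, then $y-v<\frac ab(x-u)<\frac{1-y}{1-x}(x-u)$, so $(1-y)(1-u)>(1-x)(1-v)$. Together with $1-y>1-x$, this is (6) for the half-line $A^c$ with the inputs exchanged.

There are two families of half-lines, $(-\infty,t]$ and $(t,\infty)$, and two orders of the inputs. It suffices to show that, for each of these four choices, (6) holds for some $t$ with probability at most $\omega_{k-1}$.

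*The supermartingale.* Put $j=k-1\ge1$, $S=m\widehat F_0(A)$ and $T=m\widehat F_1(A)$. Define

$$M(A)=\frac{S(S-1)\cdots(S-j+1)}{u^j}\cdot\frac{v^j}{(T+1)\cdots(T+j)},$$

with $M(A)=0$ if $u=0$. Then $M(\mathbb R)=\omega_j$.

Shrink $A$ to a smaller half-line of the same family, with probabilities $ru$ and $r'v$. Given the counts in $A$ and in all larger half-lines, the new counts $S'$ and $T'$ are independent, with laws $\mathrm{Bin}(S,r)$ and $\mathrm{Bin}(T,r')$. Direct summation gives

$$E\big[S'(S'-1)\cdots(S'-j+1)\big]=r^jS(S-1)\cdots(S-j+1),$$

$$E\Big[\frac{(r')^j}{(T'+1)\cdots(T'+j)}\Big]=\frac{P\big(\mathrm{Bin}(T+j,r')\ge j\big)}{(T+1)\cdots(T+j)} .$$

Thus $M$ is a nonnegative supermartingale as the half-line shrinks. Apply the maximal inequality along finite sets of rational $t$. Since $M$ is right-continuous in $t$ wherever it is positive, we obtain

$$P\big(M(A)>1\text{ for some }A\text{ in the family}\big)\le\omega_j .\tag{7}$$

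*The crossing.* Suppose that (6) holds. Then $S>0$, and so $u>0$ outside a single null event. Put $s_0=S-\frac{j-1}2$ and $t_0=T+\frac{j+1}2$. Since $\frac{j+1}2\le m\epsilon$,

$$s_0\ge mx>my\ge t_0 .$$

The factors of the two products in $M$ are $s_0+c$ and $t_0+c$, for $c=-\frac{j-1}2,\dots,\frac{j-1}2$. Pair $c$ with $-c$. Because $s_0>t_0>|c|$, we have $(s_0^2-c^2)/(t_0^2-c^2)\ge s_0^2/t_0^2$. Consequently

$$M(A)\ge\Big(\frac{s_0v}{t_0u}\Big)^j\ge\Big(\frac{xv}{yu}\Big)^j>1,$$

and (7) completes the proof. □

### 3.3 Rules with Several Thresholds

For the remaining rules, the two samples can be treated separately. Write $\widehat F_i=G\circ F_i$, where $G$ is the empirical distribution function of $m$ independent uniform variables. Put $\delta(u)=G(u)-u$ for $u\in[0,1]$.

A *strategy* is a sequence of stopping times $0\le\tau_1\le\tau_2\le\tau_3\le\tau_4\le1$ for $\delta$. We say that it *holds* on $(\tau_1,\tau_2]$ and $(\tau_3,\tau_4]$ and *waits* elsewhere. Its *gain* is

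$$\delta(\tau_1)-\delta(\tau_2)+\delta(\tau_3)-\delta(\tau_4).$$

A hitting time that does not occur is set to 1. The following lemma combines (1) with the predictable sampling principle of Kallenberg (1988). We include the short argument.

**Lemma 3.** *For every strategy and every $\lambda>0$, the gain is at least $\lambda$ with probability at most $e^{-2m\lambda^2}$.*

*Proof of Lemma 3.* Divide $(0,1]$ into equal cells and round the stopping times up to the grid. Whether a cell is held is then determined by the contents of the earlier cells. Rearrange the cells, with their contents, by placing held cells successively from the left end and the others successively from the right end.

For each fixed pattern of held cells, this is a fixed permutation, which preserves the law of the sample. The whole rearrangement is also injective. The first decision is deterministic and tells us at which end to find the first cell. That cell determines the second decision, and so on.

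The gain equals $-\delta$ at a grid point for the rearranged sample. Summing over patterns and using (1), the probability that the rounded gain exceeds $\lambda'\in(0,\lambda)$ is at most $e^{-2m\lambda'^2}$. Let the mesh tend to zero, using the right-continuity of $\delta$, and then let $\lambda'\uparrow\lambda$. □

**Lemma 4.** *For each $i$, with probability at least $1-8(1+e\kappa)e^{-2\kappa}$, every rule with $N(A)\ge2$ satisfies $|\widehat F_i(A)-F_i(A)|\le\epsilon N(A)$.*

*Proof of Lemma 4.* The claim is trivial if $\kappa<1/2$, so assume otherwise. Put $D^+=\sup\delta$ and $D^-=\sup(-\delta)$.

The difference $\widehat F_i(A)-F_i(A)$ is an alternating sum of $N(A)$ values of $\delta$ at ordered points. Such a sum splits into consecutive blocks of two or three terms. It is therefore enough to have

$$D^++D^-\le2\epsilon,\tag{8}$$

$$|\delta(u_1)-\delta(u_2)+\delta(u_3)|\le3\epsilon\quad\text{for all }u_1\le u_2\le u_3.\tag{9}$$

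*Two terms.* Put $h=\epsilon/(2\kappa)$ and $\lambda=2\epsilon-h$, and fix $r\in[0,\lambda]$. If $D^+>r$ and $D^->\lambda-r$, then one of the following strategies gains at least $\lambda$.

1. Wait until $\delta\ge r$, and hold until $\delta\le r-\lambda$.
2. Hold until $\delta\le r-\lambda$, wait until $\delta\ge r$, and hold until time 1.

By Lemma 3, $P(D^+>r,\ D^->\lambda-r)\le2e^{-2m\lambda^2}$.

If (8) fails while $D^+,D^-\le\lambda$, this event occurs for all $r$ in a subinterval of $[0,\lambda]$ of length greater than $h$. Integrate over $r$, and use (1) for the cases $D^\pm>\lambda$. Since $2m\lambda^2\ge2\kappa-1$, we get

$$P\big((8)\text{ fails}\big)\le\Big(2+\frac{2\lambda}h\Big)e^{-2m\lambda^2}\le8\kappa\,e^{1-2\kappa}.$$

*Three terms.* Suppose that (8) holds and $\delta(u_1)-\delta(u_2)+\delta(u_3)>3\epsilon$. Then $\delta(u_1)$ and $\delta(u_3)$ lie in $(\epsilon,2\epsilon]$. Round them down to $r_1,r_3\in\{\epsilon,3\epsilon/2\}$, losing at most $\epsilon/2$ each. It follows that $\delta(u_2)<r_2:=r_1+r_3-2\epsilon$.

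Now wait until $\delta\ge r_1$, hold until $\delta\le r_2$, wait until $\delta\ge r_3$, and hold until time 1. This strategy gains at least $r_1-r_2+r_3=2\epsilon$.

If instead the alternating sum is below $-3\epsilon$, define the levels from $-\delta$ in the same way. Hold until $\delta\le-r_1$, wait until $\delta\ge-r_2$, and hold until $\delta\le-r_3$. The gain is again at least $2\epsilon$.

There are eight strategies in all. By Lemma 3, the probability that (8) holds and (9) fails is at most $8e^{-2\kappa}$. □

*Proof of Theorem 1.* Rules without thresholds always satisfy (4). Rules with one threshold are covered by Lemma 2. If the conclusion of Lemma 4 holds for both samples, then for $N(A)\ge2$ the left side of (4) is at least the true risk of $A$, and hence at least $R_F(a)$. Lemma 1 and Proposition 1 now give (3).

Let $\epsilon\to0$ and $\kappa\to\infty$, so that $k\to\infty$ and $k/m\to0$. The product formula gives $\omega_{k-1}/\omega_{k+1}\to1$. By (2), $\omega_{k+1}=e^{-(1+o(1))\kappa}$, and both $\omega_{2k+2}$ and the last term of (3) are $o(\omega_{k+1})$. □

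### 3.4 General Inputs and Outputs

The preceding proof relies on having two inputs and an ordered output, but the exponent needs neither. Let $F=(F_0,\dots,F_{K-1})$ be a channel with outputs in any measurable space. For a class $\mathcal A$ of measurable sets, define the tubes by the distance $\sup_{A\in\mathcal A}|Q_i(A)-\widehat F_i(A)|$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, let $\mathcal A$ be countable with VC dimension at most $V\ge1$, and take $m$ observations per input. For $0<\epsilon<1/2$, with probability at least $1-K^2(1+\kappa)^2e^{-\kappa}$, the tubes of radius*

$$\epsilon+4\epsilon^2+C\sqrt{V/m}$$

*contain a degradation of $F$.*

The degradation replaces the output, with a small probability $s$, by a draw from a distribution $\nu$ common to all inputs. We choose $\nu$ to repair the sample with the largest deviation. The other samples have enough room in their tubes to absorb the change.

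*Proof of Theorem 2.* Write $F_ig=\int g\,dF_i$. Let $\mathcal H$ be the convex hull of the indicators of the sets in $\mathcal A$ and of their complements, and put

$$\mathcal G=\{(f-c)_+:\ f\in\mathcal H,\ 0\le c\le1\}.$$

This class has a countable uniformly dense subclass. Symmetrization, the contraction principle, and the bound on Rademacher averages of VC classes (Boucheron et al., 2013, Chapters 11 and 13) give an absolute constant $C_0$ such that

$$\rho:=\max_iE\sup_{g\in\mathcal G}(F_ig-\widehat F_ig)\le C_0\sqrt{V/m}.$$

We use the inequality of Bousquet (2002) in the following form. Let $W$ be the supremum of $F_ig-\widehat F_ig$ over a countable class of $[0,1]$-valued functions with variances at most $\sigma^2$. Then, with probability at least $1-e^{-z}$,

$$W\le EW+\sqrt{2z(\sigma^2+2EW)/m}+z/(3m).$$

*Measuring each deviation.* For $g\in\mathcal G$, put $p=\min(F_ig,\frac12)$ and $\sigma_i(g)=\sqrt{p(1-p)}$. This bounds the standard deviation of $g$ under $F_i$. Let $J=\lceil\sqrt\kappa\,\rceil$, and apply Bousquet's inequality to the $J$ classes $\{g:\sigma_i(g)\le l/(2J)\}$, $l=1,\dots,J$. For each $z\in[0,\kappa]$, with probability at least $1-Je^{-z}$,

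$$F_ig-\widehat F_ig\le\sigma_i(g)\sqrt{2z/m}+\eta\quad\text{for all }g\in\mathcal G,\tag{10}$$

where $\eta=3\rho+4\epsilon^2+m^{-1/2}$. Here we used

$$\rho+\Big(\frac1{2J}+\sqrt{2\rho}\Big)\sqrt{\frac{2\kappa}m}+\frac\kappa{3m}\ \le\ \rho+m^{-1/2}+4\epsilon\sqrt\rho+\frac43\epsilon^2\ \le\ \eta .$$

Let $Z_i$ be the least $z\in[0,\kappa]$ for which (10) holds, or $\infty$ if there is none. The $Z_i$ are independent. By quantile coupling, there are independent standard exponential variables $E_i$ such that $Z_i\le\ln J+E_i$ whenever the right side is at most $\kappa$. Hence, for $i\ne j$,

$$P(Z_i+Z_j>\kappa)\le P(E_i+E_j>\kappa-2\ln J)\le J^2(1+\kappa)e^{-\kappa}\le2(1+\kappa)^2e^{-\kappa}.$$

So, with the probability stated in the theorem, $Z_i+Z_j\le\kappa$ for all $i\ne j$. We work on this event.

For $0\le r\le r'$, the arithmetic-geometric mean inequality gives $2\sigma_i(g)\sqrt{rr'}\le r(1-p)+r'p$. Since $p\le F_ig$,

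$$Z_i\le2mrr'\quad\Longrightarrow\quad F_ig-\widehat F_ig\le r+(r'-r)F_ig+\eta\quad\text{for all }g\in\mathcal G.\tag{11}$$

*Constructing the degradation.* Relabel the inputs so that $Z_0$ is largest, and set $s=\big(Z_0/(2m\epsilon)-\epsilon\big)_+$. Then $0\le s\le\epsilon$ and

$$Z_0\le2m\epsilon(\epsilon+s),\qquad Z_j\le2m\epsilon(\epsilon-s)\quad(j\ne0).$$

For any distribution $\nu$, the channel $Q_i=(1-s)F_i+s\nu$ is a degradation of $F$.

For $j\ne0$, use (11) with $(r,r')=(\epsilon-s,\epsilon)$. Whatever $\nu$ is, every $f\in\mathcal H$ satisfies

$$Q_jf-\widehat F_jf\le(1-s)F_jf+s-\widehat F_jf\le\epsilon+\eta .$$

For input 0, let $\nu$ range over the distributions on its $m$ observations, and let $c_f$ be the least value of $f$ at those observations. The expression $Q_0f-\widehat F_0f$ is continuous and affine in each of $\nu$ and $f$, and $\nu$ ranges over a simplex. The minimax theorem therefore gives

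$$\begin{aligned}\min_\nu\sup_{f\in\mathcal H}(Q_0f-\widehat F_0f)&=\sup_{f\in\mathcal H}\big[(1-s)F_0(f-c_f)-\widehat F_0(f-c_f)\big]\\&\le\sup_{g\in\mathcal G}\big[(1-s)F_0g-\widehat F_0g\big]\ \le\ \epsilon+\eta .\end{aligned}$$

The first inequality holds because $(f-c_f)_+$ agrees with $f-c_f$ at the observations and dominates it elsewhere. The second is (11) with $(r,r')=(\epsilon,\epsilon+s)$.

Since $\mathcal H$ contains the indicators of both $A$ and $A^c$, the resulting channel lies in the tubes of radius $\epsilon+\eta$. □

**Corollary 1.** *Fix $K\ge2$ and $d\ge1$. Consider $K$ inputs, outputs in $\mathbb R^d$, $m$ observations per input, and tubes around the multivariate empirical distribution functions. As $\epsilon\to0$ and $m\epsilon^2\to\infty$, both $\alpha(m,\epsilon)$ and $\beta(m,\epsilon)$ equal $e^{-(4+o(1))m\epsilon^2}$.*

*Proof of Corollary 1.* The tubes are determined by the lower orthants with rational corners, which have VC dimension $d$. For the upper bound, apply Theorem 2 with $\epsilon-4\epsilon^2-C\sqrt{d/m}=(1-o(1))\epsilon$ in place of $\epsilon$. For the lower bound, take every $F_i$ uniform on the unit cube, and apply the proof of Proposition 1 to the first coordinate and the first two inputs. □

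## 4 Evaluation of the New Calibration

### 4.1 A Numerical Example

In their model experiments, VanderKraats and Banerjee take $n=2m=200{,}000$ observations and confidence $0.99^2$. This gives $\epsilon=\sqrt{(\ln200)/200{,}000}\approx0.005147$. The table holds this radius fixed and varies $n$. It compares their guarantee $1-(1-2e^{-\kappa/2})^2$ with (3), evaluated using (2).

| $n$ | DKW guarantee | Lower bound on $\alpha$ | Upper bound on $\beta$ |
|---|---|---|---|
| 200,000 | 0.0199 | 0.000049 | 0.000104 |
| 106,000 | 0.23 | 0.0072 | 0.0185 |
| 86,000 | 0.37 | 0.0208 | 0.068 |

At the original sample size, the nominal error probability exceeds the true worst case by a factor of more than 190. The nominal confidence is already reached with 106,000 observations, and it is not reached with 86,000.

### 4.2 Comparison with Arbitrary Bounds

A standard two-point argument limits what any other method could gain. For $0<p<1/2$, let $W_p$ be the following channel. For input 0, the density is $2(1-p)$ on $[0,\frac12]$ and $2p$ on $(\frac12,1]$. For input 1, the two values are exchanged. The MI is $1-H(p)$ bits, where $H$ is the binary entropy.

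Say that a sequence of bounds $L^{(m)}$ has *margin* $c>0$ at $W_p$ if, for all large $m$,

$$P_{W_p}\big(L^{(m)}\ge1-H(p+c/\sqrt m)\big)\ge\tfrac12 .\tag{12}$$

The number of observations needed for a given small shortfall is then proportional to $c^2$.

**Proposition 2.** *Fix $p,\alpha_0\in(0,\frac12)$, and let $z$ be the upper $\alpha_0$-quantile of the standard normal distribution.*

*(a) The tube bound of radius $c'/\sqrt m$ has margin $c$ at $W_p$ for every $c>c'$.*

*(b) If $P(L^{(m)}>I(F))\le\alpha_0$ for every channel $F$ and every $m$, and $L^{(m)}$ has margin $c$ at $W_p$, then $c^2\ge p(1-p)z^2/2$.*

*Proof of Proposition 2.* Let $B\sim\mathrm{Bin}(2m,p)$ count the observations misclassified by the rule $(-\infty,\frac12]$.

For (a), every channel in the tubes gives this rule an error probability of at most $B/(2m)+\epsilon$. When this number is at most $\frac12$, Fano's inequality gives $L_\epsilon\ge1-H(B/(2m)+\epsilon)$. The central limit theorem then yields (12).

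For (b), take $c''>c$ and $q=p+c''/\sqrt m$. For large $m$, the event in (12) has probability at most $\alpha_0$ under $W_q$. The likelihood ratio between $W_p$ and $W_q$ is monotone in $B$. By the Neyman-Pearson lemma and the central limit theorem, the greatest $W_p$-probability of such an event tends to $\Phi\big(c''\sqrt{2/(p(1-p))}-z\big)$, where $\Phi$ is the standard normal distribution function. This limit must be at least $\frac12$. Let $c''\downarrow c$. □

As $\alpha_0\to0$, the DKW calibration gives $c^2\sim\frac12\ln(1/\alpha_0)$, and Theorem 1 gives $c^2\sim\frac14\ln(1/\alpha_0)$. By Proposition 2, every valid method needs $c^2\ge(p(1-p)-o(1))\ln(1/\alpha_0)$. Since $p$ can be arbitrarily close to $\frac12$, no method improves the constant $\frac14$ on all of these channels.

## 5 Discussion

The tubes miss the true channel as soon as one sample deviates by more than $\epsilon$. For them to miss every degradation is, on the exponential scale, as unlikely as two such deviations. A user of the VanderKraats-Banerjee algorithm can take advantage of this by choosing the radius from (3), with no other change.

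The gain is a constant factor in the number of observations, and it leaves the rate of convergence of the bound unchanged. Proposition 2 concerns weakly informative channels at high confidence, so other methods may do better elsewhere. Theorem 2 settles the exponent for multi-dimensional outputs, but we have not evaluated its constant or given an algorithm for that case.

Two questions remain. One is whether the factor of 2 between the sides of (3) can be removed. The other is how to choose the radii when the inputs are sampled unequally.
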